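\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Hinf}{\mathcal H_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Model Reduction of Undirected Scalar Lur'e Networks\\ Without a Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the error made by clustering a network of scalar, positively damped Lur'e subsystems with undirected diffusive coupling and slopes in $[0,\mu]$, started at rest. The known $\mathcal L_2$ bound needs a small-gain condition and a positive-realness condition. We remove both and obtain a strictly smaller bound. If the nodes share one nonlinearity and the projection is orthogonal, we also prove that the gain from the nodal forcing to the error is at most $(\varepsilon+\sqrt{\varepsilon\kappa_v})/2$ for every $\mu$. Here $\kappa_v$ and $\varepsilon$ are the static gain and the static reduction error of the linear part. A slope-dependent refinement is within a factor $\sqrt2$ of the best bound in these parameters, and is asymptotically exact as $\varepsilon/\kappa_v\to0$, uniformly in the slope. In the same setting, the best constants are found exactly for the energy norm and for clusterings with an invariant subspace.
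\end{abstract}

\begin{keywords}
Lur'e network, graph clustering, error bound, monotone nonlinearity
\end{keywords}

\section{Introduction}

A Lur'e network couples linear subsystems, each of which is closed by a static nonlinearity. Large networks of this kind are expensive to simulate and to optimize. Merging nodes into clusters gives a smaller model that is still a network, but its use in design calls for a guaranteed error bound.

Error bounds for balanced truncation are given in \cite{BWN} for a single Lur'e system and in \cite{CSZ} for the subsystems of a Lur'e network. Truncation of nonlinear circuits is analyzed in \cite{CP}. Procedures for clustering nonlinear networks appear in \cite{Deng,BGM}, and \cite{SAZ} obtains $\mathcal L_\infty$ estimates for aggregation from simulation functions. For linear networks, the error of clustering is factorized in \cite{Ish}, a priori bounds are derived in \cite{Jong}, and \cite{LZ} gives conditions under which the $\Hinf$ error of a projection is a static gain.

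The closest result, and to our knowledge the best available for the present problem, is Theorem~2 of Dou, Cheng and Scherpen \cite{DCS}, recalled in \eqref{old} below. It has two limitations. It holds only for small slopes and diverges at a finite slope. Also, it is never smaller than the gain of the linear part of the original network, however accurate the reduced model is.

In this paper we address both limitations for the reduced model of \cite{DCS}, that is, for scalar, positively damped nodes on an undirected graph. Theorem~\ref{th:gen} drops the two hypotheses of \cite{DCS} and strictly lowers its bound, even for node-dependent nonlinearities. For a common nonlinearity, as in \cite{DCS}, and the orthogonal projection, Theorem~\ref{th:main} bounds the nonlinear error in terms of the linear one, uniformly in the slope. Theorem~\ref{th:sharp} supplies the corresponding lower bounds.

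Several tools are borrowed. The factorization through $H(s)$ comes from \cite{Ish,DCS}, and the comparison principle and the loop transformation are classical \cite{Khalil}. Lemma~\ref{le:angle} is an algebraic form of the cardioid estimate for scaled relative graphs \cite{RHY,CFS}. Lemma~\ref{le:res} uses the positivity of a Laplacian against a repeated monotone nonlinearity, known from \cite{BS,DAmato}. Monotonicity also replaces Lipschitz continuity in the finite element analysis of \cite{Vexler}.

Section~\ref{s:pre} describes the model. Section~\ref{s:main} states the results, Section~\ref{s:num} evaluates them on two examples, and Section~\ref{s:con} concludes. The longer proofs are in the Appendix.

\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm. The norm and inner product of $\mathcal L_2[0,\infty)$ are $\|\cdot\|_2$ and $\ip\cdot\cdot$. The symbols $|\cdot|$ and $\le$ act entrywise, $\preceq$ is the semidefinite order, and $\mathbf 1$ is the all-ones vector. A stable transfer matrix also denotes its operator on $\mathcal L_2$.

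\section{Preliminaries and Problem Setting}\label{s:pre}

Consider the network
\begin{equation}\label{net}
\dot x=-Mx-\Phi(x)+Bu,\qquad M=A+L,
\end{equation}
with $x\in\mathbb R^N$ and $B\neq0$. Here $A=\operatorname{diag}(a_i)$ with $a:=\min_i a_i>0$, and $L$ is the Laplacian of a graph with weights $w_{ij}=w_{ji}\ge0$. The entries $\phi_i(x_i)$ of $\Phi(x)$ satisfy $\phi_i(0)=0$ and, for some $\mu>0$,
\begin{equation}\label{slope}
0\le\frac{\phi_i(s)-\phi_i(s')}{s-s'}\le\mu\qquad(s\ne s').
\end{equation}

Let $\Pi\in\{0,1\}^{N\times r}$ be the characteristic matrix of a partition into $r<N$ nonempty clusters. For a positive diagonal matrix $K$, put
\[
\Pi^\dagger=(\Pi^TK\Pi)^{-1}\Pi^TK,\quad P=\Pi\Pi^\dagger,\quad Q=I-P.
\]
With $\hat M=\Pi^\dagger M\Pi$, the reduced model is
\begin{equation}\label{red}
\dot z=-\hat Mz-\Pi^\dagger\Phi(\hat x)+\Pi^\dagger Bu,\qquad \hat x=\Pi z.
\end{equation}
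In \cite{DCS}, all $\phi_i$ equal one function $\phi$, and $K$ is a diagonal matrix of slope bounds with largest entry $\mu$. Using the same bound at every node, as the example of \cite{DCS} does, is equivalent to $K=I$. In that case $P$ is an orthogonal projector.

Define
\begin{gather*}
G(s)=(sI+M)^{-1},\qquad \hat G(s)=\Pi(sI+\hat M)^{-1}\Pi^\dagger,\\
H(s)=I-\hat G(s)(sI+M)=Q-\hat G(s)MQ,
\end{gather*}
so that $G-\hat G=HG$ and $H=HQ$. These systems are stable by Theorem~\ref{th:stab} below. Set
\begin{gather*}
\kappa_v=\|G\|_{\Hinf}=\|M^{-1}\|,\qquad \kappa_u=\|GB\|_{\Hinf}=\|M^{-1}B\|,\\
\gamma_H=\|H\|_{\Hinf},\qquad \theta=\mu\kappa_v,\qquad c_\theta=\sqrt{1+\theta/4}.
\end{gather*}
All error bounds concern $u\in\mathcal L_2$ and zero initial states. We write
\[
e=x-\hat x,\quad v=\Phi(x),\quad \hat v=\Phi(\hat x),\quad \delta=v-\hat v .
\]

Under a positive-realness condition and the small-gain condition $(\gamma_H+1)\theta<1$, Theorem~2 of \cite{DCS} gives $\|e\|_2\le\Gamma\|u\|_2$ with
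\begin{equation}\label{old}
\Gamma=\frac{\gamma_H\kappa_u}{[1-(\gamma_H+1)\theta](1-\theta)}.
\end{equation}
Since $\gamma_H\ge\|Q\|\ge1$, one always has $\Gamma>\kappa_u$. We look for bounds that hold for all $\theta$ and that become small when the linear part is well approximated.

\section{Main Results}\label{s:main}

We treat stability first, then upper bounds on the error, and finally their optimality.

\subsection{Absolute Stability}

\begin{lemma}\label{le:comp}
Let $S$ have nonpositive off-diagonal entries and satisfy $S\mathbf 1\ge a\mathbf 1$. Let $D(t)\ge0$ be diagonal, bounded and measurable. Then $e^{-St}\ge0$, $e^{-St}\mathbf 1\le e^{-at}\mathbf 1$, and each solution of $\dot y=-(S+D(t))y+f$ satisfies
\[
|y(t)|\le e^{-St}|y(0)|+\int_0^te^{-S(t-s)}|f(s)|\,ds .
\]
\end{lemma}
\begin{proof}
The matrix $-S$ is Metzler, so $e^{-St}\ge0$. Hence $\frac{d}{dt}e^{-St}\mathbf 1=-e^{-St}S\mathbf 1\le-ae^{-St}\mathbf 1$. Multiplying the $i$th equation by $\operatorname{sgn}y_i$ gives $\frac d{dt}|y|\le-S|y|+|f|$ almost everywhere. Variation of constants finishes the proof.
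\end{proof}

\begin{theorem}\label{th:stab}
For every $\Pi$ and $K$, the matrix $\hat M$ is a positive diagonal matrix plus a possibly nonsymmetric Laplacian. In each of \eqref{net} and \eqref{red}, two solutions with the same input approach each other exponentially with rate at least $a$. In particular, both systems are absolutely stable. If $u\in\mathcal L_2$, their states and state derivatives belong to $\mathcal L_2$.
\end{theorem}
\begin{proof}
Each row of $\Pi^\dagger$ is a probability vector supported on one cluster. Thus $\Pi^\dagger A\Pi$ is diagonal with entries at least $a$, and $\Pi^\dagger L\Pi$ has zero row sums and nonpositive off-diagonal entries. Also, the $j$th entry of $\Pi^\dagger\Phi(\Pi z)$ depends only on $z_j$ and obeys \eqref{slope}. Apply Lemma~\ref{le:comp}, with $S=M$ or $S=\hat M$, to the difference of two solutions and to a single solution. The matrix $D(t)$ collects the difference quotients of the nonlinearities.
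\end{proof}

\subsection{Reduction Error for Arbitrary Slopes}

Condition \eqref{slope} gives
\begin{equation}\label{coco}
\|\delta\|_2^2\le\mu\ip e\delta,
\end{equation}
and the same inequality for the pairs $(x,v)$ and $(\hat x,\hat v)$. For $f\in\mathcal L_2$ and $y=Gf$ we have $\ip y{\dot y}=0$, and therefore
\begin{equation}\label{pass}
\ip yf=\ip y{My}\ge\|y\|_2^2/\kappa_v .
\end{equation}
If $K=I$, then \eqref{pass} also holds for $y=\hat Gf$, because $y=Py$ and $\dot y+PMy=Pf$. The next lemma combines these inequalities and takes the place of the small-gain argument.

\begin{lemma}\label{le:angle}
If $e,\delta,y\in\mathcal L_2$ are any signals with $\|\delta\|_2^2\le\mu\ip e\delta$ and $\|y\|_2^2\le\kappa_v\ip y\delta$, then $\|e\|_2\le c_\theta\|e+y\|_2$.
\end{lemma}
\begin{proof}
Put $d=\kappa_v\delta$ and $\sigma=\theta/(4+\theta)$. Since $\ip ed\ge\|d\|_2^2/\theta$, completing the square yields
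\[
\|y\|_2^2\le\ip{y+\sigma e}{d}-\frac\sigma\theta\|d\|_2^2\le c_\theta^2\|y+\sigma e\|_2^2 .
\]
The claim follows from the identity
\[
c_\theta^2\|y+\sigma e\|_2^2-\|y\|_2^2=\frac\theta4\big(\|e+y\|_2^2-c_\theta^{-2}\|e\|_2^2\big).
\]
\end{proof}

\begin{theorem}\label{th:gen}
For every $\mu>0$, $\Pi$ and $K$,
\begin{equation}\label{genK}
\|e\|_2\le c_\theta[1+(\gamma_H+1)\theta]\,\gamma_H\kappa_u\|u\|_2 .
\end{equation}
If $K=I$, then
\begin{equation}\label{cea}
\|e\|_2\le c_\theta\gamma_H\|Qx\|_2\le(1+\theta/4)\gamma_H\kappa_u\|u\|_2 .
\end{equation}
If $B\ge0$, the coefficients of $\|u\|_2$ in \eqref{genK} and \eqref{cea} may be divided by $c_\theta$.
\end{theorem}

The proof is in Appendix~\ref{ap:gen}.

\begin{remark}
Whenever \eqref{old} applies, both coefficients are strictly below $\Gamma$. Indeed, $1+s<(1-s)^{-1}$ for $0<s<1$, and $c_\theta<c_\theta^2<(1-\theta)^{-1}$. For $K=I$, the number $\|Qx\|_2$ is the distance from $x$ to the signals that are constant on each cluster. So \eqref{red} is optimal up to the factor $c_\theta\gamma_H$ among all models with such outputs, for each input.
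\end{remark}

\subsection{Bounds That Are Uniform in the Slope}

The remaining theorems use the following setting.

\begin{assumption}\label{as}
$K=I$, and $\phi_i=\phi$ for all $i$.
\end{assumption}

The static error of the linear part is
\[
E=G(0)-\hat G(0)=M^{-1}-\Pi(\Pi^TM\Pi)^{-1}\Pi^T .
\]
The matrix $M^{1/2}EM^{1/2}$ is an orthogonal projector of rank $N-r$. Hence
\begin{equation}\label{Eprop}
0\preceq E\preceq M^{-1},\qquad EME=E .
\end{equation}
Put $\varepsilon=\|E\|$ and $\beta=\sqrt{\varepsilon/\kappa_v}\in(0,1]$. The key fact is that the nonlinear dynamic error is driven through the constant matrix $ME$, by a signal no larger than $Bu$.

\begin{lemma}\label{le:res}
Under Assumption~\ref{as}, let $g=QBu+PM\hat x$. Then
\begin{gather}
\dot e+Me+\delta=\rho,\quad \rho:=Q(Bu-M\hat x)=MEg,\label{res}\\
\|PM\hat x\|_2^2+\|\hat v\|_2^2\le\|PBu\|_2^2 .\label{reg}
\end{gather}
In particular, $\|g\|_2\le\|Bu\|_2$.
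\end{lemma}

The proof is in Appendix~\ref{ap:res}. It leads to the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, and define
\[
\Psi(\beta,\theta)=\sqrt{\frac{4(1+\beta)+\theta(1+\beta)^2}{4(1+\beta)+4\theta\beta^2}} .
\]
For every $\mu>0$ and every clustering,
\begin{align}
\|e\|_2&\le\Psi(\beta,\theta)\,\varepsilon\|Bu\|_2
\le\frac{\varepsilon+\sqrt{\varepsilon\kappa_v}}2\|Bu\|_2,\label{main}\\
\|M^{1/2}e\|_2&\le\sqrt\varepsilon\,\|Bu\|_2,\label{energy}\\
\|e\|_2&\le c_\theta\big(\varepsilon_u+\nu\|EP\|\big)\|u\|_2,\label{adapt}
\end{align}
where $\varepsilon_u=\|(G-\hat G)B\|_{\Hinf}$ and $\nu=\min\{\|PB\|,\mu\|\hat GB\|_{\Hinf}\}$.
\end{theorem}

The proof is in Appendix~\ref{ap:main}.

\begin{remark}
The bound \eqref{main} ignores the input directions, so for a particular $B$ it may exceed \eqref{cea} or \eqref{adapt}. The smallest of the three should be used. The coefficient in \eqref{adapt} tends to the exact linear error as $\mu\to0$, and vanishes for all $\mu$ if $MP=PM$ and $QB=0$.

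The last bound in \eqref{main}, and \eqref{energy}, extend to every nondecreasing, locally Lipschitz $\phi$ with $\phi(0)=0$, such as $\phi(s)=s^3$. For a given $u$, Lemma~\ref{le:comp} bounds the states independently of $\phi$, so $\phi$ can be saturated outside their range.
\end{remark}

\begin{remark}
Let $\lambda_c$ be the least algebraic connectivity of the subgraphs induced by clusters with at least two nodes. As in aggregation-based multigrid \cite{NN}, $y^TMy\ge(a+\lambda_c)\|Qy\|^2$. Since $E=H(0)QM^{-1}QH(0)^T$, we get $\varepsilon\le\gamma_H^2/(a+\lambda_c)$. For $K=I$, the weights inside clusters do not affect $\gamma_H$. Hence, when the clusters are connected and their internal weights are scaled up, \eqref{main} tends to zero uniformly in $\phi$.
\end{remark}

\subsection{Optimality of the Bounds}

Let $\Psi^\star(\beta,\theta)$ be the supremum of $\|e\|_2/(\varepsilon\|Bu\|_2)$ over all networks, clusterings, nonlinearities and inputs that satisfy Assumption~\ref{as} and have the given $\beta$ and $\theta$. Let $\Psi_0(\beta,\theta)$ be the same supremum over the \emph{invariant} clusterings, meaning those with $MP=PM$.

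\begin{theorem}\label{th:sharp}
Let Assumption~\ref{as} hold, $0<\beta\le1$ and $\theta>0$.

(a) For each network with $B=I$ and each clustering, the supremum of $\|M^{1/2}e\|_2/\|u\|_2$ over $\phi$ and $u$ equals $\sqrt\varepsilon$.

(b) If $\theta(1-2\beta^2)<2\beta^2$, then $\Psi_0=1$. Otherwise
\begin{equation}\label{psi0}
\Psi_0^2=\frac{(2+\theta)^2}{4(1+\theta)(1-\beta^2)(1+\beta^2+\theta\beta^2)} .
\end{equation}

(c) $\Psi/\sqrt2\le\Psi^\star\le\Psi$. Moreover, $\Psi^\star/\Psi\to1$ as $\beta\to0$, uniformly in $\theta>0$.

(d) For no $\theta$ can the factor $c_\theta$ in the first inequality of \eqref{cea} be lowered. For given $\theta$, the supremum of $\|e\|_2/(\kappa_u\|u\|_2)$ over the instances with $\gamma_H\le2/\sqrt3$ is at least $c_\theta$.
\end{theorem}

The proof is in Appendix~\ref{ap:sharp}.

By (a), when $B=I$, the clusterings that minimize the linear quantity $\varepsilon$ are exactly those that minimize the worst nonlinear error in the energy norm. By (c), neither the square root nor the factor $1/2$ in \eqref{main} can be improved. By (d), no bound that depends only on the data $\gamma_H,\kappa_u,\theta$ of \eqref{old} can stay bounded as $\theta\to\infty$ with $\gamma_H$ and $\kappa_u$ bounded. Remark~\ref{re:het} shows that \eqref{main} fails without a common nonlinearity.

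\section{Numerical Results}\label{s:num}

The numbers below are evaluations of the formulas, not simulations.

The 100-node example of \cite{DCS} has $B\ge0$ and an orthogonal projection. The reported values are $\kappa_u=0.1372$, $\kappa_v=0.5$ and $\gamma_H=1.2607$. With the value $\mu=0.2$ used there, \eqref{old} gives $0.248$, while Theorem~\ref{th:gen} gives $c_\theta\gamma_H\kappa_u\approx0.175$. The nonlinearity printed there, $|s+0.1|-|s-0.1|$, actually has slope $2$ near the origin. For $\mu=2$ the small-gain condition fails, and Theorem~\ref{th:gen} gives about $0.193$.

Next, merge a complete graph with $a_i=1$, $w_{ij}=99/N$, $B=I$ and a common nonlinearity into one node, using $K=I$. Then $\kappa_u=\kappa_v=\gamma_H=1$ and $\varepsilon=0.01$. The last row of the table is the exact worst case over $N$, $\phi$ and $u$, by the proof of Theorem~\ref{th:sharp}(b). A dash means that the bound does not apply.

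\begin{center}
\begin{tabular}{l|cccc}
$\mu$ & $0.1$ & $1$ & $100$ & $\to\infty$\\\hline
$\Gamma$ in \eqref{old} & $1.39$ & -- & -- & --\\
$\varepsilon\Psi$ in \eqref{main} & $0.0101$ & $0.0112$ & $0.0386$ & $0.0550$\\
$\varepsilon\Psi_0$ & $0.0100$ & $0.0106$ & $0.0360$ & $0.0503$
\end{tabular}
\end{center}

\section{Conclusions}\label{s:con}

For undirected networks of scalar, positively damped Lur'e nodes, clustering admits an $\mathcal L_2$ error bound at every slope. With a common nonlinearity and the orthogonal projection, the static linear error controls the nonlinear error uniformly in the slope. The best constant is exact for the energy norm and for invariant clusterings. For general clusterings we have determined $\Psi^\star$ within a factor $\sqrt2$, and asymptotically as $\beta\to0$. Its exact value remains open, as do extensions to directed graphs and higher-order nodes.

\section*{Appendix}
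\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{th:gen}}\label{ap:gen}

We have $x=G(Bu-v)$ and $\hat x=\hat G(Bu-\hat v)$. Lemma~\ref{le:angle}, applied to $(x,v,Gv)$, gives
\begin{equation}\label{xgain}
\|x\|_2\le c_\theta\|GBu\|_2\le c_\theta\kappa_u\|u\|_2 .
\end{equation}
If $B\ge0$, Lemma~\ref{le:comp} gives $|x|\le GB|u|$, so \eqref{xgain} holds without $c_\theta$. From $G-\hat G=HG$ we obtain
\[
e+y=Hx=HQx,\qquad y:=\hat G\delta .
\]
For $K=I$, Lemma~\ref{le:angle} applies to $(e,\delta,y)$ by \eqref{coco} and \eqref{pass}. Together with \eqref{xgain} and $\|Q\|=1$, this proves \eqref{cea}.

For general $K$, write $\delta=D(t)e$ with $D$ diagonal and $0\le D\le\mu I$. Then $y=\Pi\eta$, where $\eta(0)=0$ and
\[
\dot\eta=-(\hat M+\Pi^\dagger D\Pi)\eta+\Pi^\dagger D\,(Hx).
\]
The matrix $\Pi^\dagger D\Pi$ is diagonal and nonnegative, so Lemma~\ref{le:comp} gives $|y|\le\mu\hat G|Hx|$. Since $\hat G=(I-H)G$, we have $\|\hat G\|_{\Hinf}\le(1+\gamma_H)\kappa_v$. Thus
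\[
\|e\|_2\le[1+(\gamma_H+1)\theta]\,\|Hx\|_2,
\]
and \eqref{xgain} yields \eqref{genK}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{le:res}}\label{ap:res}

The nodes share $\phi$, so $\hat v$ is constant on each cluster. Hence $P\hat v=\hat v$, and \eqref{red} becomes
\begin{equation}\label{lift}
\dot{\hat x}+PM\hat x+\hat v=PBu .
\end{equation}
Subtracting this from \eqref{net} gives the differential equation in \eqref{res}. Since $\Pi^TQ=0$ and $\Pi^TP=\Pi^T$, we have $\hat G(0)g=\hat x$. Therefore $MEg=g-M\hat x=\rho$.

We now show that the three terms on the left of \eqref{lift} have nonnegative pairwise inner products. By Theorem~\ref{th:stab}, $\hat x$ and $\dot{\hat x}$ lie in $\mathcal L_2$, so $\hat x(t)\to0$. Consequently,
\begin{align*}
\ip{\dot{\hat x}}{PM\hat x}&=\big[\tfrac12\hat x^TM\hat x\big]_0^\infty=0,\\
\ip{\dot{\hat x}}{\hat v}&=\Big[\sum_i\int_0^{\hat x_i}\phi(s)\,ds\Big]_0^\infty=0 .
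\end{align*}
At each time, $\hat v^TPM\hat x=\hat v^TM\hat x$ equals
\[
\sum_ia_i\hat x_i\phi(\hat x_i)+\sum_{i<j}w_{ij}(\hat x_i-\hat x_j)\big(\phi(\hat x_i)-\phi(\hat x_j)\big),
\]
which is nonnegative. Taking squared norms in \eqref{lift} proves \eqref{reg}. Finally, $\|g\|_2^2=\|QBu\|_2^2+\|PM\hat x\|_2^2\le\|Bu\|_2^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

We may assume $Bu\neq0$. Lemma~\ref{le:res} and \eqref{Eprop} give
\begin{equation}\label{mom}
\|M^{-1}\rho\|_2\le\varepsilon\|Bu\|_2,\quad
\|M^{-1/2}\rho\|_2^2\le\varepsilon\|Bu\|_2^2 .
\end{equation}

\emph{Proof of \eqref{energy}.} Take the inner product of \eqref{res} with $e$. As $\ip e{\dot e}=0$ and $\ip e\delta\ge0$,
\[
\|M^{1/2}e\|_2^2\le\ip e\rho\le\|M^{1/2}e\|_2\|M^{-1/2}\rho\|_2 .
\]
Now use \eqref{mom}.

\emph{Proof of \eqref{main}.} A change of time unit multiplies $M$, $\phi$ and $B$ by one constant. It preserves $\beta$, $\theta$ and $\|e\|_2/(\varepsilon\|Bu\|_2)$. So let $\kappa_v=1$, $\mu=\theta$ and $\varepsilon=\beta^2$.

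Put $\xi=e-2\delta/\theta$. Then $\|\xi\|_2\le\|e\|_2$ by \eqref{coco}, and
\[
\dot e+(M+\tfrac\theta2I)e=\rho+\tfrac\theta2\xi .
\]
Use coordinates in an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_i\ge1$. Each coordinate satisfies
\[
(\lambda_i+\tfrac\theta2)\|e_i\|_2\le\|\rho_i\|_2+\tfrac\theta2\|\xi_i\|_2 .
\]
For $0<\tau<1+1/\theta$, the numbers $d_i=\lambda_i^2+\theta(\lambda_i-\tau)$ are positive, and $(\lambda_i+\theta/2)^2=d_i+(\theta\tau+\theta^2/4)$. The Cauchy--Schwarz inequality therefore gives
\[
\|e_i\|_2^2\le\frac{\|\rho_i\|_2^2}{d_i}+\frac{\theta}{4\tau+\theta}\|\xi_i\|_2^2 .
\]
Summing over $i$ and using $\|\xi\|_2\le\|e\|_2$, we obtain
\begin{equation}\label{modal}
\|e\|_2^2\le\Big(1+\frac\theta{4\tau}\Big)\sum_i\frac{\|\rho_i\|_2^2}{d_i}.
\end{equation}

Choose $\tau=1/(1+\beta)$, and set
\[
\pi_i=\frac{\|\rho_i\|_2^2}{\lambda_i^2\varepsilon^2\|Bu\|_2^2},\qquad
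\ell_i=\frac{\lambda_i^2}{\lambda_i-\tau}.
\]
By \eqref{mom}, $\sum_i\pi_i\le1$ and $\sum_i\pi_i\lambda_i\le\beta^{-2}$. Moreover,
\[
\ell_i=\lambda_i+\tau+\frac{\tau^2}{\lambda_i-\tau}\le\lambda_i+\frac{\tau}{1-\tau}=\lambda_i+\frac1\beta ,
\]
so $\sum_i\pi_i\ell_i\le(1+\beta)/\beta^2$. We have $\lambda_i^2/d_i=\ell_i/(\ell_i+\theta)$. The function $\ell\mapsto\ell/(\ell+\theta)$ is concave and increasing on $[0,\infty)$ and vanishes at $0$. Jensen's inequality, with the mass $1-\sum_i\pi_i$ placed at $0$, turns \eqref{modal} into
\[
\frac{\|e\|_2^2}{\varepsilon^2\|Bu\|_2^2}\le\Big(1+\frac{\theta(1+\beta)}4\Big)\frac{1+\beta}{1+\beta+\theta\beta^2}=\Psi^2 .
\]
Finally, $\Psi^2$ is a weighted mean of $1$ and $(1+\beta)^2/(4\beta^2)\ge1$. Hence $\Psi\le(1+\beta)/(2\beta)$, which is the second inequality in \eqref{main}.

\emph{Proof of \eqref{adapt}.} We have $e+G\delta=(G-\hat G)(Bu-\hat v)$ and $\hat v=P\hat v$. By Lemma~\ref{le:angle},
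\[
\|e\|_2\le c_\theta\big(\varepsilon_u\|u\|_2+\|(G-\hat G)P\hat v\|_2\big).
\]
Apply Lemma~\ref{le:res} to the linear network ($\phi=0$) with forcing $P\hat v$. Its error is $(G-\hat G)P\hat v=GMEg'$, where $g'=Pg'$ and $\|g'\|_2\le\|\hat v\|_2$. Since $\|GM\|_{\Hinf}=1$, this error has norm at most $\|EP\|\|\hat v\|_2$.

It remains to bound $\hat v$. By \eqref{reg}, $\|\hat v\|_2\le\|PB\|\|u\|_2$. By \eqref{coco} and \eqref{pass},
\[
\|\hat v\|_2^2\le\mu\ip{\hat v}{\hat GBu-\hat G\hat v}\le\mu\ip{\hat v}{\hat GBu}.
\]
Thus $\|\hat v\|_2\le\nu\|u\|_2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:sharp}}\label{ap:sharp}

For the lower bounds it suffices to compare equilibria. Indeed, let $Bu$ equal a constant $f$ on $[0,T]$ and vanish afterwards, and let $x_*,\hat x_*$ be equilibria for $f$. By Theorem~\ref{th:stab}, the $\mathcal L_2$ distances of $x$ and $\hat x$ from $x_*1_{[0,T]}$ and $\hat x_*1_{[0,T]}$ stay bounded as $T\to\infty$. So ratios of $\mathcal L_2$ norms converge to the corresponding ratios at equilibrium.

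\emph{Part (a).} Take $\phi=0$ and a unit vector $f$ with $Ef=\varepsilon f$. The equilibrium error $Ef$ has norm $\varepsilon$, and $\|M^{1/2}Ef\|^2=\varepsilon$ by \eqref{Eprop}. With \eqref{energy}, this proves (a).

\emph{Two families of networks.} Take a complete graph with $w_{ij}=\omega/N$, $\omega\ge0$, and one cluster, so that $L=\omega Q$. Split the nodes into a first group of size $\alpha N$ and a second of size $(1-\alpha)N$, where $\alpha\in(0,1)$ is rational. Let $J$ be the diagonal indicator matrix of the first group. Let $p=\mathbf 1/\sqrt N$, and let the unit vector $q$ have the entries
\[
\sqrt{\frac{1-\alpha}{\alpha N}}\quad\text{and}\quad-\sqrt{\frac{\alpha}{(1-\alpha)N}}
\]
on the first and second group. Fix $\vartheta>0$.
\begin{itemize}
\item In Family I, $a_i=1$ for all $i$. Put $\chi=0$.
\item In Family II, $\vartheta$ is rational and $\alpha=1/(4+\vartheta)$. We take $a_i=2$ on the first group and $a_i=(2+\vartheta)/(3+\vartheta)$ on the second. Put $\chi=1/\sqrt{3+\vartheta}$.
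\end{itemize}
The plane $V=\operatorname{span}\{p,q\}$ is invariant under $M$ and $J$. In the orthonormal basis $(p,q)$,
\[
M|_V=\begin{bmatrix}1&\chi\\\chi&k\end{bmatrix},\qquad
J|_V=\begin{bmatrix}\alpha&\zeta\\\zeta&1-\alpha\end{bmatrix},
\]
where $k=\omega+q^TAq$ and $\zeta=\sqrt{\alpha(1-\alpha)}$. Define
\begin{equation}\label{ystar}
y_*=(M+\vartheta J)^{-1}q=\frac{(1+\vartheta\alpha)q-(\chi+\vartheta\zeta)p}{\Delta},
\end{equation}
with $\Delta=(1+\vartheta\alpha)(k+\vartheta-\vartheta\alpha)-(\chi+\vartheta\zeta)^2>0$.

The entries of $y_*$ are negative on the second group. On the first they equal $(\sqrt{(1-\alpha)/\alpha}-\chi)/(\Delta\sqrt N)$, which is positive in both families. Hence the choice
\begin{equation}\label{ramp}
\phi(s)=\vartheta\max\{s,0\},\qquad f=q
\end{equation}
gives $\Phi(y_*)=\vartheta Jy_*$, and the equilibria are $x_*=y_*$ and $\hat x_*=0$.

\emph{Part (b).} Normalize $\kappa_v=1$ and put $k=\beta^{-2}$. The condition $\theta(1-2\beta^2)<2\beta^2$ then reads $\theta(k-2)<2$. If $MP=PM$, then $E=M^{-1}Q$ and $\rho=QBu$. So $\rho$ involves only eigenvalues $\lambda_i\ge k$, and \eqref{modal} gives
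\[
\|e\|_2^2\le\frac{1+\theta/(4\tau)}{k^2+\theta(k-\tau)}\|Bu\|_2^2 .
\]
If $\theta(k-2)<2$, then $\tau=k/2$ is admissible and the coefficient is $k^{-2}=\varepsilon^2$. Otherwise, let $\tau\uparrow1+1/\theta$. The coefficient tends to
\begin{equation}\label{val}
\frac{(2+\theta)^2}{4(1+\theta)(k-1)(k+1+\theta)},
\end{equation}
which is $\varepsilon^2$ times the right side of \eqref{psi0}.

For the converse, use Family I with $\omega=k-1$ and $\vartheta=\theta$. It is invariant, with $\kappa_v=1$ and $\varepsilon=1/k$. The choice made in part (a) gives $\Psi_0\ge1$. With \eqref{ramp} instead,
\[
\|y_*\|^2=\frac{1+\theta(2+\theta)\alpha}{[k+\theta+\theta(k-1)\alpha]^2}.
\]
If $\theta(k-2)\ge2$, the number
\[
\alpha_*=\frac{k+\theta}{\theta(k-1)}-\frac2{\theta(2+\theta)}
\]
lies in $(0,1]$. As $\alpha\to\alpha_*$ through rationals in $(0,1)$, $\|y_*\|^2$ tends to \eqref{val}. This proves (b).

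\emph{Part (d).} Use Family II with a rational $\vartheta<\theta$, fix $N$, and let $\omega\to\infty$. Then $\kappa_v\to1$, so the slope $\vartheta$ is eventually below $\mu=\theta/\kappa_v$. Here $H(s)=Q-\chi(s+1)^{-1}pq^T$, and so
\[
\gamma_H^2=1+\chi^2=\frac{4+\vartheta}{3+\vartheta}<\frac43 .
\]
Substitution gives
\[
\frac{\chi+\vartheta\zeta}{1+\vartheta\alpha}=\frac{2+\vartheta}{2\sqrt{3+\vartheta}} .
\]
Hence \eqref{ystar} yields
\begin{equation}\label{lim}
\|y_*\|=\gamma_Hc_\vartheta\|Qy_*\|,\qquad \omega\|Qy_*\|\to1 .
\end{equation}
With \eqref{ramp} and $B=q$, we also have $\kappa_u=\|M^{-1}q\|=\gamma_H/(k-\chi^2)$, so $\|y_*\|/\kappa_u\to c_\vartheta$. Letting $\vartheta\uparrow\theta$ proves both claims.

\emph{Part (c), the factor $\sqrt2$.} We know that $\Psi_0\le\Psi^\star\le\Psi$. Where \eqref{psi0} applies, the inequalities $4+\theta+\theta\beta\le(4+\theta)(1+\beta)$ and $\beta^2\le\beta$ give
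\begin{equation}\label{ratio}
\frac{\Psi^2}{\Psi_0^2}\le\Big(1+\frac{\theta}{(2+\theta)^2}\Big)(1+\beta)^3(1-\beta).
\end{equation}
The right side is at most $\frac98\cdot\frac{27}{16}<2$.

In the other case, $\Psi_0=1$. If $\beta^2\ge1/3$, then $\Psi^2\le(1+\sqrt3)^2/4<2$. If $\beta^2<1/3$, the case condition forces $\theta<2$, and $\Psi^2\le1+\theta(1+\beta)/4<2$.

\emph{Part (c), the limit.} We first modify the nonlinearity in Family II. Let $h=q-\chi p$, so that $\|h\|=\gamma_H$. On $V$ we have $E=hh^T/(k-\chi^2)$, and on $V^\perp$ we have $E=M^{-1}\preceq I/\omega$. Thus $\omega\varepsilon\to\gamma_H^2$. In particular, $\beta$ is a positive continuous function of $\omega$ that tends to zero.

Put $z_*=-\chi/\sqrt N$, $\hat x_*=z_*\mathbf 1=-\chi p$ and $e_*=\gamma_H^2y_*$. Let $b>0$ be the entry of $e_*$ on the first group. Since $b\to0$, we have $z_*+b<0$ for large $\omega$. Define
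\[
\phi(s)=\vartheta\big(\min\{\max\{s-z_*,0\},b\}-b\big)
\]
and $f=h-\vartheta b\mathbf 1$. This $\phi$ vanishes at $0$ and has slopes in $[0,\vartheta]$. The signs of the entries of $y_*$ give
\[
\Phi(\hat x_*)=-\vartheta b\mathbf 1,\qquad
\Phi(\hat x_*+e_*)=\vartheta Je_*-\vartheta b\mathbf 1 .
\]
Also, $M\hat x_*=-\chi p-\chi^2q$ and $(M+\vartheta J)e_*=(1+\chi^2)q$. So $\hat x_*+e_*$ and $z_*$ are equilibria of \eqref{net} and \eqref{red} for the forcing $f$. Since $\|f\|\to\gamma_H$, \eqref{lim} gives
\begin{equation}\label{lim2}
\frac{\|e_*\|}{\varepsilon\|f\|}\to c_\vartheta\qquad(\omega\to\infty).
\end{equation}

By compactness, it suffices to prove $\Psi^\star/\Psi\to1$ along sequences $\beta_n\to0$ and $\theta_n\to\bar\theta\in[0,\infty]$.
\begin{itemize}
\item If $\bar\theta=0$, then $\Psi\to1$, while $\Psi^\star\ge1$.
\item If $\bar\theta=\infty$, then \eqref{ratio} eventually applies, and its right side tends to $1$.
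\item If $0<\bar\theta<\infty$, then $\Psi\to c_{\bar\theta}$. Fix a rational $\vartheta\in(0,\bar\theta)$. For large $n$, choose $\omega_n$ so that Family II has $\beta=\beta_n$. Then $\omega_n\to\infty$, and eventually $\vartheta\kappa_v\le\theta_n$. By \eqref{lim2}, $\liminf_n\Psi^\star(\beta_n,\theta_n)\ge c_\vartheta$. Let $\vartheta\uparrow\bar\theta$.
\end{itemize}
This completes the proof. \hfill$\blacksquare$

\begin{remark}\label{re:het}
In Family I, take the node-dependent feedback $\Phi(x)=\mu Jx$ and $f=p$. As $\mu\to\infty$, we get $\hat x_*=p/(1+\mu\alpha)\to0$, while $p^Tx_*\to(1-\alpha)/(1+\omega\alpha)$. The latter tends to $1=\kappa_v$ as $\alpha\to0$, however small $\varepsilon=1/(1+\omega)$ is. So \eqref{main} does not extend to node-dependent nonlinearities.
\end{remark}

\end{document}
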